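\documentclass[envcountsame,envcountsect]{llncs}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newcommand{\Prop}{\mathrm{Prop}}
\newcommand{\Nom}{\mathrm{Nom}}
\newcommand{\Act}{\mathrm{Act}}
\newcommand{\four}{\mathbf{4}}
\newcommand{\three}{\mathbf{3}}
\newcommand{\vt}{\mathrm{t}}
\newcommand{\vf}{\mathrm{f}}
\newcommand{\vb}{\mathrm{b}}
\newcommand{\vn}{\mathrm{n}}
\newcommand{\mM}{\mathsf{M}}
\newcommand{\fdl}{\mathsf{4DL}}
\newcommand{\pdl}{\mathsf{PDL}}
\newcommand{\Sf}{\mathsf{S5}}
\newcommand{\no}{{\sim}}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\ed}{\mathit{ed}}
\newcommand{\tp}{\mathrm{tp}}
\newcommand{\Some}{\mathsf{Some}}
\newcommand{\Less}{\mathsf{Less}}
\newcommand{\Near}{\mathsf{Near}}
\newcommand{\One}{\mathsf{One}}
\newcommand{\up}{\mathsf{raise}}
\newcommand{\yes}{\mathsf{yes}}
\newcommand{\nxt}{\mathsf{next}}
\newcommand{\here}{\mathit{here}}
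\newcommand{\twoexp}{\textup{\textsc{2ExpTime}}}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{ex}{Example}

\begin{document}

\title{Pooling sources in four-valued Dynamic Logic:\\ a decidability dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A four-valued transition system arises when several sources, each consistent but possibly incomplete, report on the same states and their reports are pooled. Costa's logic $\fdl$ describes the outcome. We extend its language so that one formula can speak both of a source and of the pool. The number of sources is finite but unknown.

We classify all pooling rules that are anonymous, unanimous and monotone in the truth order. Global consequence from finitely many premises is decidable if and only if, for all sufficiently large numbers of sources, the rule depends only on which values are reported and not on how often. Thus Belnap's rule gives a decidable logic, while majority, plurality and the demand for two witnesses do not. Every decidable case is \twoexp-complete, and triply exponentially many distinct sources are sufficient, and sometimes necessary, in a countermodel.

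The procedure adapts the capacity games of population control. It also decides satisfiability in finite product frames for $\pdl\times\Sf$, $\mathsf{K4}\times\Sf$ and $\mathsf{S4}\times\Sf$.
\end{abstract}

\section{Introduction}

Suppose that a road map is compiled from the accounts of several travellers. Each account is coherent, though it may be silent about some roads. Once the accounts are put together, a road may be reported open, closed, both or neither. These are the four values of Belnap \cite{belnap}, who explained them in just this way, as a record of what a computer has been told.

Propositional Dynamic Logic ($\pdl$) was given Belnapian propositional variables by Sedl\'ar \cite{sedlar}. Costa's logic $\fdl$ \cite{costa} makes the transitions four-valued too, and uses nominals to say where the conflicts are. Its motivation is a map built from multiple sources, but the sources themselves are not part of its semantics. Hence one cannot use what is known about each of them, for instance that no single traveller reports a circular route. Nor can one compare Belnap's way of pooling, under which one report is enough, with more cautious ones. Sources were made explicit for propositional logic in \cite{abk}, and rules for merging judgements and graphs are studied in social choice \cite{dl,eg}.

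This paper asks for which pooling rules dynamic reasoning about the sources and their pool is decidable. We keep the connectives and semantics of $\fdl$ and give every variable and action a pooled copy. Theorem~\ref{thm:main} answers the question for all anonymous, unanimous and truth-monotone rules: consequence is decidable exactly when the rule eventually ignores multiplicities. Among quota rules, this leaves only Belnap's rule and its dual.

Both directions meet an obstacle. On the positive side, finiteness of the set of sources has logical consequences of its own (Example~\ref{ex:finite}). States and sources form a product of a $\pdl$-frame and an $\Sf$-frame. Such products are decidable when the second factor may be infinite \cite{gkwz}, and exact bounds are known for related logics \cite{alt,hk19}, but they lack the product finite model property. A finite second factor was treated for linear time in \cite{hwz}. We know of no published decision procedure for finite products of $\pdl$, $\mathsf{K4}$ or $\mathsf{S4}$ with $\Sf$. We obtain one by viewing the sources as a population in the sense of Bertrand, Dewaskar, Genest, Gimbert and Godbole \cite{pop}, and combining their capacity condition with the eventualities of the individual sources.

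On the negative side, it is known that the ability to isolate one individual makes similar products undecidable \cite{hk15,ahkmw}. However, a rule such as majority is unaffected when every source is duplicated, so it cannot isolate one. A general rule need not even offer a test that two groups have equal size. We show that a rule which keeps depending on multiplicities can either isolate a source or compare groups strictly. In both cases it can simulate a counter machine with a total error of less than one unit.

Section~2 introduces the logic, states the dichotomy and translates the logic into a two-dimensional one. Section~3 decides the latter by means of a game. Section~4 contains the lower bounds and the undecidability proof. From \cite{costa} we use only the semantics.

\section{$\fdl_F$: a four-valued Dynamic Logic with pooled sources}

The programs and formulas of $\fdl$ are given by
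\[
\begin{array}{rl}
\alpha::= & a\mid\alpha;\alpha\mid\alpha\cup\alpha\mid\alpha^*\mid\varphi?\\
\varphi::= & p\mid i\mid\bot\mid\neg\varphi\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\varphi\to\varphi\mid @_i\varphi\mid\dia{\alpha}\varphi\mid[\alpha]\varphi
\end{array}
\]
with $a\in\Act$, $p\in\Prop$ and $i\in\Nom$. Here $\neg$ is the paraconsistent negation. The classical negation $\no\varphi$ is $\varphi\to\bot$, and $\leftrightarrow$ is defined as usual.

Let $\four=\{\vt,\vf,\vb,\vn\}$. We code $x\in\four$ by two bits: $x^+=1$ iff $x\in\{\vt,\vb\}$ (told true), and $x^\circ=1$ iff $x\in\{\vt,\vn\}$ (not told false). The \emph{truth order} $\leq$ is the coordinatewise order. In the \emph{information order}, $\vn$ is least, $\vb$ is greatest, and $\vt,\vf$ are incomparable. The consistent values form the chain $\three=\{\vf<\vn<\vt\}$. The letter $\sigma$ ranges over the signs $+,\circ$, and $\bar\sigma$ is the other sign.

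\begin{defn}[Model and satisfaction]
A \emph{model} consists of a set $W\neq\emptyset$ and maps $R_a:W^2\to\four$ for $a\in\Act$, $V:\Prop\times W\to\four$ and $N:\Nom\to W$. It is \emph{consistent} if it does not use the value $\vb$.

The relations $\models^+$ and $\models^\circ$ are defined simultaneously. We put $w\models^\sigma\neg\varphi$ iff $w\not\models^{\bar\sigma}\varphi$. In all other cases $\models^\sigma$ follows the classical clauses of hybrid $\pdl$, where $p$ holds at $w$ iff $V(p,w)^\sigma=1$, the action $a$ leads from $w$ to $w'$ iff $R_a(w,w')^\sigma=1$, and tests are evaluated by $\models^\sigma$. We write $\models$ for $\models^+$.
\end{defn}

This restates the semantics of \cite{costa}. There $w\models^\circ\varphi$ is written $w\not\models\neg\varphi$, and our two relations for $a$ are $\mathrm{R}^+_a$ and the complement of $\mathrm{R}^-_a$.

\begin{defn}[Pooling rule]\label{def:rule}
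A \emph{pooling rule} is a sequence $F$ of maps $F_k:\three^k\to\four$, $k\geq1$, each of which is
\begin{itemize}
\item \emph{anonymous}: invariant under permutations of its arguments;
\item \emph{unanimous}: $F_k(\vt,\dots,\vt)=\vt$ and $F_k(\vf,\dots,\vf)=\vf$;
\item \emph{monotone} with respect to the truth order.
\end{itemize}
The map $F_k$ is \emph{qualitative} if $F_k(x_1,\dots,x_k)$ depends only on the set $\{x_1,\dots,x_k\}$.
\end{defn}

We do not assume that $F$ is computable, or that the maps $F_k$ are related to one another.

\begin{ex}
Let $1\leq q(k)\leq k$. Under the \emph{quota rule} $q$, a fact is told true if at least $q(k)$ sources report $\vt$, and told false if at least $q(k)$ report $\vf$. The quota $1$ gives \emph{Belnap's rule}, the join of the information order. The quota $k$ gives \emph{consensus}, its meet. Both are qualitative. \emph{Majority} has quota $\lfloor k/2\rfloor+1$, and the rule of \emph{two witnesses} has quota $\min(2,k)$. \emph{Plurality} returns whichever of $\vt,\vf$ is reported more often, and $\vn$ on a tie. The last three are not qualitative for any $k\geq3$.
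\end{ex}

The language of $\fdl_F$ is that of $\fdl$ with a new variable $\hat p$ for each $p\in\Prop$ and a new action $\hat a$ for each $a\in\Act$. Plain and hatted symbols may be mixed freely.

\begin{defn}[Profile and consequence]
A \emph{profile} is a sequence $\mM_1,\dots,\mM_k$, $k\geq1$, of consistent models, its \emph{sources}, with the same $W$ and $N$. It is \emph{finite} if $W$ is. Its \emph{pool} is the model obtained by applying $F_k$ to the values of each variable at each state and of each action at each pair of states. We write $w\models_s^\sigma\varphi$ for satisfaction when plain symbols are interpreted in $\mM_s$ and hatted symbols in the pool.

A profile \emph{satisfies} $\varphi$ if $w\models^+_s\varphi$ for all $w$ and $s$. For a finite set $\Gamma$, a \emph{countermodel} to $(\Gamma,\varphi)$ is a profile that satisfies all members of $\Gamma$ but not $\varphi$. We write $\Gamma\models_F\varphi$ if there is none.
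\end{defn}

Under Belnap's rule every model is the pool of two sources, one supplying its positive evidence and one its negative evidence. So, on formulas whose variables and actions are all hatted, $\models_F$ is then exactly the global consequence of $\fdl$. Premises about the sources add something new.

\begin{ex}\label{ex:finite}
Take Belnap's rule and
\[
\Gamma=\{\ \hat p,\quad \neg[\hat a]\bot,\quad p\to\neg\dia{a;a^*}\neg\no p\ \}.
\]
By the first premise, at every state somebody reports $p$. By the second, there is an infinite path of transitions that nobody denies. By the third, each source reports $p$ at most once along such a path. Hence $\Gamma\models_F\bot$. Infinitely many sources could satisfy $\Gamma$: take the successor relation on $\mathbb N$ and let source $s$ report $p$ just at $s$.
\end{ex}

Let $\exp_3(m)=2^{2^{2^m}}$. Our main result is the following.

\begin{thm}[Dichotomy]\label{thm:main}
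Let $F$ be a pooling rule.
\begin{enumerate}
\item If $F_k$ is qualitative for all but finitely many $k$, then $\models_F$ is \twoexp-complete. Whenever $\Gamma\not\models_F\varphi$, there is a finite countermodel with at most $\exp_3(\ell^{O(1)})$ distinct sources, where $\ell$ is the size of $(\Gamma,\varphi)$. There are instances of size $m^{O(1)}$ that need at least $\exp_3(m)$ distinct sources.
\item Otherwise $\models_F$ is undecidable. It is $\Pi^0_1$-hard, and it is $\Pi^0_1$-complete if $F$ is computable.
\end{enumerate}
\end{thm}

The rules that respect the whole bilattice structure are therefore classified as follows.

\begin{cor}
Let $F$ be a pooling rule that commutes with $\neg$ and is also monotone in the information order. Then $\models_F$ is decidable iff, for all but finitely many $k$, the map $F_k$ is Belnap's rule or consensus.
\end{cor}

\begin{proof}
Replacing a report $\vf$ by $\vn$ cannot lower $F_k^+$, by the truth order, and cannot raise it, by the information order. So $F^+_k$ is a threshold on the number of reports $\vt$. Since $F_k$ commutes with $\neg$, which swaps $\vt$ and $\vf$, it is a quota rule. If $1<q(k)<k$, the tuples with $q(k)-1$ and with $q(k)$ entries $\vt$, and all other entries $\vf$, show that it is not qualitative.\qed
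\end{proof}

\subsection*{A two-dimensional perspective of $\fdl_F$}

The \emph{product language} is classical hybrid $\pdl$ with a single atomic program $r$ and an extra operator $\exists$. Its primitives are variables, nominals, $\bot$, $\to$, $@_i$, $\dia\alpha$ and $\exists$.

A \emph{product model} has a set $X$ of points, a relation $r\subseteq X^2$, a point $N(i)$ for each nominal, a \emph{finite} set $S\neq\emptyset$ of sources, and a subset of $X\times S$ for each variable. It is \emph{finite} if $X$ is. Formulas are evaluated at pairs $(x,s)$. We put $(x,s)\models\exists\psi$ iff $(x,s')\models\psi$ for some $s'\in S$. All other operators act classically on $x$ and leave $s$ fixed.

\begin{defn}[Task]
A \emph{task} is a pair $(\gamma,\rho)$ of product formulas such that $\dia{r^*}i$ is a conjunct of $\rho$ for every nominal $i$ in $\gamma$ or $\rho$. A \emph{solution} is a product model where $\gamma$ holds at all pairs and $\rho$ holds at some pair.
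\end{defn}

Let $g$ map the non-empty subsets of $\three$ to $\four$, with $g(\{\vf\})=\vf$. A \emph{$g$-countermodel} is defined like a countermodel, except that reports are pooled by applying $g$ to their set.

\begin{lem}[Reduction]\label{lem:red}
\begin{enumerate}
\item For each such $g$, one can compute from $(\Gamma,\varphi)$ in polynomial time a task with two properties. If there is a $g$-countermodel, it has a solution. If it has a finite solution with $k$ sources, there is a finite $g$-countermodel with $k$ sources.
\item From $(\Gamma,\varphi)$ and the table of $F_k$ one can compute, in polynomial time for fixed $k$, a task with two properties. If there is a countermodel with $k$ sources, it has a solution. If it has a finite solution, there is a finite countermodel with $k$ sources.
\end{enumerate}
\end{lem}

\begin{proof}
Only the symbols that occur, plain or hatted, in $(\Gamma,\varphi)$ are considered.

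1. For each variable or action $z$ take product variables $z^+,z^\circ$. Put $z_\vt=z^+$, $z_\vn=z^\circ\wedge\no z^+$, $z_\vf=\no z^\circ$ and
\[
\hat z^\sigma=\bigvee_{D:\,g(D)^\sigma=1}\Big(\bigwedge_{x\in D}\exists z_x\wedge\bigwedge_{x\in\three\setminus D}\no\exists z_x\Big).
\]
The translation $\psi^\sigma$ sends $p$ to $p^\sigma$, $\hat p$ to $\hat p^\sigma$, and $\neg\chi$ to $\no\chi^{\bar\sigma}$. It sends an action $c\in\{a,\hat a\}$ to the program $r;c^\sigma?;r$, and it commutes with everything else. A fresh variable $\ed$ marks the points that stand for pairs of states. Let $\gamma$ be the conjunction of all formulas
\begin{itemize}
\item[(a)] $\exists\ed\to\ed$, \ $\ed\to[r]\no\ed$, \ $\no\ed\to[r]\ed$, \ $i\to\no\ed$, \ $z^+\to z^\circ$;
\item[(b)] $\no\ed\to\no\big(\dia r(a^\sigma\wedge\dia r i)\wedge\dia r(\no a^\sigma\wedge\dia r i)\big)$;
\item[(c)] $\no\ed\to\psi^+$, for $\psi\in\Gamma$.
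\end{itemize}
Let $\rho=\no\ed\wedge\no\varphi^+\wedge\bigwedge_i\dia{r^*}i$.

Given a $g$-countermodel, let $X$ be the disjoint union of $W$ and $W^2$, with $w\mathrel r(w,w')\mathrel r w'$ for all $w,w'$. Make $\ed$ true exactly on $W^2$. For each source, record its values of variables on $W$ and its values of actions on $W^2$, and make everything else false. By induction, $w\models^\sigma_s\psi$ iff $(w,s)\models\psi^\sigma$. So this is a solution.

Conversely, take a finite solution. Let $X_0$ be the set of points where $\ed$ fails; by (a) it does not depend on the source. Two points of $X_0$ may be joined through several middle points, so we make copies. Let $W$ consist of the named points and of all pairs $(y,x)$ with $y\in X$ and $x\in X_0$ unnamed. Let $\pi:W\to X_0$ be the surjection that fixes named points and sends $(y,x)$ to $x$.

The sources take their values of variables at $w$ from $\pi(w)$. They take their values of actions at $(w,w')$ from the point $y$ if $\pi(w)\mathrel r y\mathrel r\pi(w')$ and either $w'=(y,\pi(w'))$ or $w'$ is named. In the second case the choice of $y$ is irrelevant, by (b). At all remaining pairs every source reports $\vf$ for every action, and so does the pool. The sources are consistent by (a).

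Fix $s$, $\sigma$ and $c\in\{a,\hat a\}$. Every $c$-step from $w$ is mapped by $\pi$ to an $(r;c^\sigma?;r)$-step, and every such step from $\pi(w)$ is the image of a $c$-step from $w$. Moreover $\pi$ respects plain and hatted variables, and each named point has just one preimage. By induction, $w\models_s^\sigma\psi$ iff $(\pi(w),s)\models\psi^\sigma$. So we have a finite $g$-countermodel.

2. Use $k$ copies $z_1^\sigma,\dots,z_k^\sigma$ of each $z^\sigma$, and let $\hat z^\sigma$ be the Boolean combination of the variables $z_j^+,z_j^\circ$ given by the table of $F_k$. Each formula now has a translation for each $j\leq k$, in which plain symbols use the $j$th copy. Require (a)--(c) for every $j$, and let $\rho$ say that the translation of $\varphi$ fails for some $j$. The operator $\exists$ now occurs only in $\exists\ed\to\ed$, so a solution can be cut down to a single source. The two constructions above then apply, with the $k$ copies acting as the $k$ sources.\qed
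\end{proof}

\section{A game for finitely many sources}

Fix a task $(\gamma,\rho)$ of size $\ell$. For each subformula $\dia\alpha\psi$, including those inside tests, take a nondeterministic automaton without empty moves for the regular expression $\alpha;\psi?$. Its letters are $r$ and the outermost tests, and it has linearly many states. Let $Z$ be the disjoint union of the sets of states.

We say that $q\in Z$ \emph{holds} at $(x,s)$ if some path from $x$, with tests evaluated for $s$, takes the automaton from $q$ to a final state. Thus $\dia\alpha\psi$ holds iff the initial state of its automaton does. Let $\mathsf{CL}$ consist of $Z$ and the subformulas of $\gamma$ and $\rho$.

The next definition uses quasistates as in \cite{gkwz}, and records of the named points as in \cite{sv}.

\begin{defn}[Types and transfers]
A \emph{type} is a set $\tau\subseteq\mathsf{CL}$ equipped with a \emph{record} $\tau_i\subseteq\mathsf{CL}$ for each nominal $i$ of the task, such that:
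\begin{enumerate}
\item[(T1)] $\gamma\in\tau$, $\bot\notin\tau$, and $(\psi\to\chi)\in\tau$ iff $\psi\notin\tau$ or $\chi\in\tau$;
\item[(T2)] $@_i\psi\in\tau$ iff $\psi\in\tau_i$, and if $i\in\tau$ then $\tau$ and $\tau_i$ have the same elements;
\item[(T3)] $\dia\alpha\psi\in\tau$ iff its initial state is in $\tau$, all final states are in $\tau$, and if $q\xrightarrow{\chi?}q'$ and $\chi,q'\in\tau$ then $q\in\tau$.
\end{enumerate}
All formulas here range over $\mathsf{CL}$. We write $\tau\leadsto\tau'$ if the two types have the same records and $q\in\tau$ whenever $q\xrightarrow{r}q'$ and $q'\in\tau'$.

A \emph{quasistate} is a non-empty set $Q$ of types, all containing the same nominals, such that for $\tau\in Q$ we have $\exists\psi\in\tau$ iff $\psi$ belongs to some member of $Q$. A \emph{transfer} from $Q$ to $Q'$ is a subrelation of $\leadsto$ whose domain is the quasistate $Q$ and whose range is the quasistate $Q'$.
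\end{defn}

Let $n=2^{\ell^{O(1)}}$ bound both the number of types and $|Z|$.

A transfer says which changes of type are made by at least one source. Finitely many sources cannot keep flowing into a region that they never leave. The following notions from \cite{pop} express this.

\begin{defn}[Capacity]
Let $G_0,G_1,\dots$ be a finite or infinite sequence in which $G_j$ is a transfer from $Q_j$ to $Q_{j+1}$. An \emph{accumulator} is a sequence of sets $A_j\subseteq Q_j$ such that all $G_j$-successors of members of $A_j$ lie in $A_{j+1}$. An \emph{entry at time $j$} is a pair $(\tau,\tau')\in G_j$ with $\tau\notin A_j$ and $\tau'\in A_{j+1}$. The sequence has \emph{finite capacity} if every accumulator has finitely many entries.
\end{defn}

Write $q\Rightarrow_\tau q'$ if $q'$ can be reached from $q$ by zero or more transitions whose labels are tests of formulas in $\tau$. A pair $(\tau,q)$ with $q\in\tau\cap Z$ is \emph{settled} if $q\Rightarrow_\tau q'$ for a final $q'$. Otherwise it is a \emph{demand}.

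\begin{defn}[The game]
Builder first chooses a quasistate $Q_0$ with a type that contains $\rho$. In round $j$, Refuter picks a demand $(\tau,q)$ with $\tau\in Q_j$. Builder answers with a transfer $G_j$ from $Q_j$ to some $Q_{j+1}$ and \emph{offers} a pair $(\tau',q')$ such that
\[
(\tau,\tau')\in G_j,\qquad q'\in\tau',\qquad q\Rightarrow_\tau q''\xrightarrow{r}q'\ \text{ for some }q''.
\]
Refuter \emph{insists} in a round if he picks the pair offered in the previous one. A player who cannot move loses. Builder wins an infinite play if
\begin{enumerate}
\item[(W1)] there are infinitely many rounds in which Refuter does not insist, and
\item[(W2)] $G_0,G_1,\dots$ has finite capacity.
\end{enumerate}
\end{defn}

Condition (W1) follows one eventuality at a time, as in focus games \cite{ls}.

\begin{thm}\label{thm:sound}
If the task has a solution, then Builder has a winning strategy.
\end{thm}

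\begin{proof}
Let $\tp(x,s)$ be the set of members of $\mathsf{CL}$ that hold at $(x,s)$, with those that hold at $(N(i),s)$ as its $i$th record. This is a type, and $Q(x)=\{\tp(x,s)\mid s\in S\}$ is a quasistate. Builder keeps a point $x_j$ with $Q_j=Q(x_j)$, starting at a point where $\rho$ holds for some source.

For $q\in\tau\in Q(x)$, let $d(x,\tau,q)$ be the least number of $r$-steps in a path witnessing $q$ at $(x,s)$, over all $s$ with $\tp(x,s)=\tau$. It is positive if $(\tau,q)$ is a demand. Faced with this demand at $x_j$, Builder chooses a source $s$ and a path that attain the minimum. Let $x_{j+1}$ and $q'$ be the point and the automaton state just after the first $r$-step. She plays
\[
G_j=\{(\tp(x_j,s'),\tp(x_{j+1},s'))\mid s'\in S\}
\]
and offers $(\tp(x_{j+1},s),q')$. The value of $d$ decreases as long as Refuter insists, which gives (W1).

For any accumulator, the number of sources $s$ with $\tp(x_j,s)\in A_j$ never decreases. It increases at each entry, since every pair in $G_j$ comes from a source. As $S$ is finite, (W2) follows.\qed
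\end{proof}

To solve the game in optimal time, we need a small deterministic automaton for (W2). The one below is a variant of the construction in \cite[Section~4]{pop}. We include the proof.

View an infinite sequence of transfers as a graph with levels $Q_0,Q_1,\dots$. For $h\leq j$, let $\approx_{h,j}$ relate two members of $Q_j$ if they have the same ancestors at level $h$. Say that $h$ \emph{mixes at time $j$} if some member of $Q_{j+1}$ has two predecessors that are not related by $\approx_{h,j}$. For $h\leq h'\leq j$ we have:
\begin{enumerate}
\item[(M1)] $\approx_{h',j}$ refines $\approx_{h,j}$. Hence, if $h$ mixes at time $j$, so does $h'$.
\item[(M2)] If ${\approx_{h,j}}={\approx_{h',j}}$ and $h$ does not mix at time $j$, then neither does $h'$, and ${\approx_{h,j+1}}={\approx_{h',j+1}}$.
\end{enumerate}
The first holds because the ancestors at level $h'$ determine those at level $h$. For the second, note that when a level does not mix, each member of $Q_{j+1}$ has the same ancestors there as any one of its predecessors.

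\begin{lem}\label{lem:mix}
An infinite sequence of transfers has finite capacity iff every level mixes only finitely often.
\end{lem}

\begin{proof}
Suppose that $h$ mixes infinitely often. Each time, some $\tau\in Q_h$ is an ancestor of exactly one of the two predecessors. The other predecessor gives an entry into the accumulator formed by the descendants of $\tau$. Some $\tau$ is used infinitely often, so the capacity is not finite.

Conversely, let $(A_j)$ have infinitely many entries. For $j\geq h$, let $C^h_j$ be the set of descendants of $A_h$ at level $j$. Then $C^0_j\subseteq\dots\subseteq C^j_j=A_j$, and at most $n$ of these inclusions are strict. So there are at most $n$ numbers $h$ for which $C^h$ and $C^{h+1}$ differ at all levels above $h$. Once they agree, they agree forever. Hence there is $h_0$ such that every $C^h$ with $h\geq h_0$ eventually agrees with $C^{h_0}$.

Take an entry $(\tau,\tau')$ into $(A_j)$ at a time $j\geq h_0$, and extend it to an infinite path. The path starts outside $C^{h_0}$ and continues inside $C^{j+1}$, so it enters $C^{h_0}$ at some time $j'\geq j$. The type it then reaches has one predecessor with an ancestor in $A_{h_0}$ and one without. So $h_0$ mixes at time $j'$. Since $j$ can be arbitrarily large, $h_0$ mixes infinitely often.\qed
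\end{proof}

A parity condition requires that the least priority occurring infinitely often be even. We use the fact that a parity game with $v$ positions and $d$ priorities can be solved in time $v^{O(d)}$, and that its winner has a positional winning strategy \cite{zielonka}.

\begin{lem}\label{lem:solve}
The winner of the game can be found in time $2^{O(n^4)}$. If Builder wins, she has a winning strategy with $m=2^{O(n^3)}$ memory states. The memory state determines the current quasistate. Together with Refuter's move, it determines her answer and the next memory state.
\end{lem}

\begin{proof}
The automaton for (W2) keeps an increasing list of levels, initially $(0)$. At time $j$ it stores a listed level $h$ as the ancestor relation between $Q_h$ and $Q_j$. On reading $G_j$, it notes which listed levels mix and appends $j+1$. It then deletes, simultaneously, every level $h$ for which $\approx_{h,j+1}$ is the same as for its left neighbour. It outputs the least of the following numbers:
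\begin{itemize}
\item $2l$, if the level in position $l$ was deleted;
\item $2l+1$, if the level in position $l$ mixed;
\item $2n+2$.
\end{itemize}
By (M1) the remaining equivalences become strictly finer from left to right. So the list has length at most $n$, and the automaton has $2^{O(n^3)}$ states.

Some position is deleted infinitely often. Let $L$ be the least one; then $2\leq L\leq n+1$. From some time on, positions $1,\dots,L-1$ hold fixed levels, the last of which we call $h^*$. If none of these mixes infinitely often, the least recurring priority is $2L$. Otherwise it is odd. In particular, the automaton accepts if all levels mix finitely often.

Suppose that it accepts, so that $h^*$ eventually stops mixing. By (M1), so does every $h\leq h^*$. Let $h>h^*$. No level is deleted twice, so at arbitrarily late times some $h'\geq h$ is deleted from position $L$. This gives arbitrarily large $j$ with ${\approx_{h^*,j}}={\approx_{h',j}}$, and hence with ${\approx_{h^*,j}}={\approx_{h,j}}$ by (M1). Take such a $j$ after $h^*$ has stopped mixing. By (M2) and induction, $h$ never mixes from time $j$ on. By Lemma~\ref{lem:mix}, the automaton therefore recognises (W2).

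To add (W1), store the least priority produced since Refuter last did not insist. Output and reset it when he next does not insist, and output $2n+3$ in all other rounds. The resulting parity condition holds iff both (W1) and (W2) do. The product with the game is a parity game with $2^{O(n^3)}$ positions and $O(n)$ priorities. Its positions at the start of a round serve as memory states.\qed
\end{proof}

It remains to turn a strategy into actual sources. The first two steps of the next proof follow \cite[Proposition~3.10 and Lemma~3.5]{pop}. They provide some source for every pair in a transfer. The third step lets \emph{every} source fulfil its own eventualities.

\begin{thm}[Model Existence]\label{thm:exist}
If Builder has a winning strategy, then the task has a finite solution with at most $\exp_3(\ell^{O(1)})$ sources.
\end{thm}

\begin{proof}
Take the strategy of Lemma~\ref{lem:solve}. Consider the tree of finite plays that follow it and stop at the start of a round. Each node $y$ has a quasistate $Q_y$, and each edge carries a transfer. Put $B=m2^n$.

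\emph{Step 1: along a finite branch, every accumulator has entries at no more than $B$ times.} Otherwise two such times $j<j'$ have the same memory state and $A_j=A_{j'}$. Refuter can then repeat his moves of rounds $j,\dots,j'-1$ forever. Builder repeats her answers, and the periodic continuation of the accumulator has infinitely many entries. This contradicts (W2).

\emph{Step 2: numbers of sources.} We define a number $\kappa_y(\tau)$ for each $\tau\in Q_y$. At the root it is $n(2n)^B$. Along an edge from $y$ to $y'$, split each $\kappa_y(\tau)$ into integers, as evenly as possible, among the pairs $(\tau,\tau')$ of the transfer. Let $\kappa_{y'}(\tau')$ be the total received by $\tau'$.

We show by induction on depth that all these numbers are at least $n$. Let $y_0,\dots,y_J$ be a branch from the root and let $\tau\in Q_{y_J}$. Let $Y_j\neq\emptyset$ be the set of ancestors of $\tau$ at level $j$, and let $K_j$ be the sum of $\kappa_{y_j}$ over $Y_j$. The sets $Q_{y_j}\setminus Y_j$ form an accumulator. If it has no entry at time $j$, then everything from $Y_j$ goes to $Y_{j+1}$, so $K_{j+1}\geq K_j$. At any time $j<J$, each member of $Y_j$ holds some number $c\geq n$ and sends at least $\lfloor c/n\rfloor\geq c/(2n)$ to $Y_{j+1}$, so $K_{j+1}\geq K_j/(2n)$. By Step~1,
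\[
\kappa_{y_J}(\tau)=K_J\geq K_0/(2n)^B\geq n.
\]
It follows that every pair of every transfer in the tree carries a positive number.

\emph{Step 3: the model.} Let $S$ have $|Q_0|\cdot n(2n)^B\leq\exp_3(\ell^{O(1)})$ elements. A map $\lambda:S\to Q_y$ \emph{realises} $y$ if it takes each value $\tau$ exactly $\kappa_y(\tau)$ times. Fix $\lambda_0$ realising the root. Let $X$ be the finite set of all $\lambda$ that realise some node and for which $\lambda(s)$ has the same records as $\lambda_0(s)$, for all $s$. Put $\lambda\mathrel r\lambda'$ iff $\lambda(s)\leadsto\lambda'(s)$ for all $s$. Let a variable hold at $(\lambda,s)$ iff it belongs to $\lambda(s)$.

We claim the following for $q\in Z$, $\lambda\in X$ and $s\in S$.
\begin{quote}
$(*)$ \ $q\in\lambda(s)$ iff some path from $\lambda$ takes the automaton from $q$ to a final state, where a test $\chi?$ is passed at $\lambda'$ when $\chi\in\lambda'(s)$.
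\end{quote}
From right to left, argue backwards along the path, using (T3) and the definition of $\leadsto$. For the converse, let $\lambda$ realise $y$ and put $\tau=\lambda(s)$. If $(\tau,q)$ is settled, we are done. Otherwise let Refuter pick it at $y$. This leads to a child $y'$ and an offer $(\tau',q')$. Distribute the sources of each type over the pairs of the transfer in the numbers fixed in Step~2. Since $(\tau,\tau')$ carries a positive number, we can send $s$ itself along this pair. We obtain $\lambda'\in X$ realising $y'$, with $\lambda\mathrel r\lambda'$ and $\lambda'(s)=\tau'$. Repeat the argument, with Refuter insisting. By (W1) a settled pair is offered after finitely many rounds, and this completes the path.

\emph{Step 4: names and truth.} Some $\lambda_0(s)$ contains $\rho$, and hence $\dia{r^*}i$ for each nominal $i$ of the task. By $(*)$ there is $\lambda\in X$ with $i\in\lambda(s)$. All types of such a $\lambda$ contain $i$, since they form a quasistate. By (T2) they are determined by their records, which are those of $\lambda_0$. So $\lambda$ is unique, and we let $N(i)=\lambda$.

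Finally, $(\lambda,s)\models\psi$ iff $\psi\in\lambda(s)$, by induction on the subformula $\psi$. Variables and nominals are immediate, and (T1) handles $\bot$ and $\to$. For $@_i$, use (T2) and the fact that the records of $s$ are the same at all points. For $\exists$, use that the range of $\lambda$ is a quasistate. For $\dia\alpha$, use (T3), $(*)$ and the induction hypothesis for the tests. So $\gamma$ holds everywhere and $\rho$ holds somewhere.\qed
\end{proof}

Thus it can be decided in doubly exponential time whether a task has a solution, and a task with a solution has a finite one.

\begin{cor}\label{cor:upper}
The upper bounds in Theorem~\ref{thm:main} hold.
\end{cor}

\begin{proof}
In case~1, each $F_k$ with $k$ large is given by a map $g_k$ on the non-empty subsets of $\three$. There are finitely many such maps. So we can choose $k_0\geq3$ such that, for $k\geq k_0$, the map $g_k$ is defined and equals $g_{k'}$ for infinitely many $k'$. Let $\mathcal G=\{g_k\mid k\geq k_0\}$.

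A countermodel with $k\geq k_0$ sources is a $g_k$-countermodel. Conversely, let $g\in\mathcal G$. Duplicating a source changes no set of reports, so any $g$-countermodel can be padded to a number $k'\geq k_0$ of sources with $g_{k'}=g$. This gives a countermodel with the same distinct sources. It is therefore enough to solve the tasks of Lemma~\ref{lem:red} for each $g\in\mathcal G$ and each $k<k_0$, using Theorems~\ref{thm:sound} and~\ref{thm:exist} and Lemma~\ref{lem:solve}. The algorithm needs only a finite amount of information about $F$.

If $F$ is any computable rule, solving the tasks of Lemma~\ref{lem:red}(2) for $k=1,2,\dots$ shows that $\not\models_F$ is recursively enumerable.\qed
\end{proof}

\section{Lower bounds and undecidability}

Let $F$ be any pooling rule. We construct sets $\Gamma$ and ask whether they are satisfiable, that is, whether $\Gamma\not\models_F\bot$. All formulas are evaluated by $\models^+$.

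Hatted variables are \emph{public}: they have the same value for all sources. Similarly, $\Box=[\hat a]$ and $\Diamond=\dia{\hat a}$ refer to one relation common to all sources. By unanimity, these values and this relation can be chosen at will when we build a profile. At a given state we identify a formula $X$ with the set of sources that satisfy it. The formula
\[
\nxt(x,X)=(X\to\Box x)\wedge(\no X\to\Box\no x),
\]
when true for all sources, says that the set $x$ at each successor is the present set $X$. For variables $c,c'$ we define
\[
(c:\vt)=c,\qquad(c:\vf)=\neg c,\qquad(c:\vn)=\no c\wedge\no\neg c,
\]
and let $c\doteq c'$ be $\bigwedge_{x\in\three}((c:x)\leftrightarrow(c':x))$. As sources are consistent, $(c:x)$ says that the source reports the value $x$ for $c$.

A \emph{gadget} is a formula without modalities that has some argument formulas and some auxiliary variables. The latter are fresh at each use. It \emph{holds} at a state if all sources satisfy it there. It is \emph{available} for given argument sets if the auxiliary variables can be valued at that state so that it holds. The first gadget is
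\[
\Some(X)=(\no X\to c\doteq c')\wedge\no\hat c\wedge\widehat{c'}.
\]
If it holds, then $X\neq\emptyset$. It is available whenever $X\neq\emptyset$. Indeed, when the reports are changed one at a time from all $\vf$ to all $\vt$, some change flips $F_k^+$. By anonymity, a member of $X$ can be the source that makes it.

The next proof stores tape cells along the $\Sf$-dimension, a familiar device (see \cite{alt}).

\begin{thm}\label{thm:hard}
For every pooling rule $F$, the relation $\models_F$ is \twoexp-hard. There are satisfiable sets $\Gamma_m$ of size $m^{O(1)}$ such that every profile satisfying $\Gamma_m$ has at least $\exp_3(m)$ distinct sources.
\end{thm}

\begin{proof}
Every language in \twoexp\ is accepted by an alternating Turing machine that halts on all branches and uses $2^e$ cells, with $e$ polynomial in the input length \cite{cks}. A configuration without moves is accepting iff it is universal.

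Each source holds an address $x_1,\dots,x_e$ and a tape symbol, given by variables $y_b$. Public variables give the head position $\hat h_1,\dots,\hat h_e$, the control state $\hat q$, the scanned symbol $\hat s_b$ and the last move $\hat\delta$. Put $\here=\bigwedge_j(x_j\leftrightarrow\hat h_j)$. The premises are:
\begin{enumerate}
\item exactly one $y_b$, one $\hat q$ and one $\hat s_b$ hold, and $\nxt(x_j,x_j)$ for all $j$;
\item $\Some(\here)$, \ $\here\to(y_b\leftrightarrow\hat s_b)$, \ $\no\here\wedge y_b\to\Box y_b$;
\item $\hat\delta\to\hat q$ and $\here\to\Box(\hat\delta\to y_b)$, if the move $\delta$ enters $q$ and writes $b$;
\item $\theta\to\Box(\hat\delta\to\hat h_j)$ and $\no\theta\to\Box(\hat\delta\to\no\hat h_j)$, where $\theta$ computes from $\hat h_1,\dots,\hat h_e$ the $j$th bit of the head position after $\delta$;
\item $\hat q\wedge\hat s_b\to\bigwedge_\delta\Diamond\hat\delta$ for universal $q$, and the same with $\bigvee_\delta$ for existential $q$, where $\delta$ ranges over the moves for $(q,b)$;
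\item $@_o\iota$, where $o$ is a nominal and $\iota$ specifies the initial state, the initial head position and the initial symbol at the source's address.
\end{enumerate}
Say that $w$ \emph{represents} a configuration if its public control state and head position are correct and each source holds the symbol at its address. In a profile satisfying the premises, $N(o)$ represents the initial configuration. If $w$ represents a configuration, then its scanned symbol is correct by~2. By 1--4, for each applicable move $\delta$, any successor satisfying $\hat\delta$ represents the result of $\delta$. By~5 and induction on the height of the computation tree, every represented configuration reachable from the initial one is accepting. Conversely, an accepting computation tree gives a profile satisfying the premises, with any number of sources, provided that all addresses are used. Since \twoexp\ is closed under complement, hardness follows.

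For $\Gamma_m$, take a deterministic machine that, on an input of length $m$, uses space $2^{O(m)}$ and accepts after $D\geq2^{2^m}$ steps. In~5 replace $\Diamond\hat\delta$ by $\Diamond(\hat\delta\wedge\hat d)\wedge\Diamond(\hat\delta\wedge\no\hat d)$, and add
\[
\Some(z),\qquad\no z\to\Box\no z,\qquad\no\big(\Diamond(\hat d\wedge z)\wedge\Diamond(\no\hat d\wedge z)\big).
\]
From $N(o)$ we can now unfold a binary tree of depth $D$. The sets $z$ at the two children of a node are disjoint subsets of the set $z$ at that node. So the $2^D$ leaves carry disjoint non-empty sets, and sources from different sets are distinct models. To satisfy $\Gamma_m$, take this tree and enough sources to use all addresses and all branches. Let each source report $z$ exactly along its own branch.\qed
\end{proof}

With Corollary~\ref{cor:upper}, this proves the first half of Theorem~\ref{thm:main}. For the second half we extract a way of measuring sets from the rule.

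\begin{lem}[Measuring]\label{lem:measure}
Suppose that infinitely many $F_k$ are not qualitative. Then there are gadgets $\Near(A,B,E)$ and $\Less(G,B)$ with the following properties.
\begin{enumerate}
\item In every profile, if $\Near(A,B,E)$ holds then $\big||A|-|B|\big|\leq|E|$, and if $\Less(G,B)$ holds then $|G|<|B|$.
\item For every $T\geq1$ there are integers $\beta\geq1$, $\varepsilon\geq0$ and $k\geq T(\beta+\varepsilon)$ such that, with $k$ sources:
\begin{itemize}
\item $\Near$ is available if $|A|=|B|=\beta$, $|E|=\varepsilon$ and $E\cap(A\cup B)=\emptyset$;
\item $\Less$ is available if $|G|=T\varepsilon$ and $|B|=\beta$.
\end{itemize}
\end{enumerate}
\end{lem}

\begin{proof}
If $F_k$ is not qualitative, it differs on two tuples with the same set of entries. Turn one into a permutation of the other by repeatedly replacing an entry that occurs too often by one that occurs too rarely. The set of entries never changes, and some step changes the value of $F_k$. This step exchanges two values $u<v$ of the chain $\three$, and both occur in the tuple $\mu\in\three^{k-1}$ of the other entries. By monotonicity there is a sign $\sigma$ with
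\[
F_k(\mu,u)^\sigma=0\quad\text{and}\quad F_k(\mu,v)^\sigma=1.
\]
Fix $u,v,\sigma$ that arise for infinitely many $k$. Call any $\mu$ satisfying these two equations a \emph{pivot for $k$}. Call $(d,e)$ \emph{frequent} if, for infinitely many $k$, some pivot has at least $d$ entries $u$ and at least $e$ entries $v$. Then $(1,1)$ is frequent.

Let $\yes(c)$ be $\hat c$ if $\sigma$ is $+$, and $\no\neg\hat c$ otherwise. It says that the $\sigma$-bit of the pooled value of $c$ is $1$. Put
\[
\up(c,X,c')=\big(X\to(c:u)\wedge(c':v)\big)\wedge(\no X\to c\doteq c').
\]

\emph{Case 1: every $(d,d)$ is frequent.} Define
\begin{align*}
\Less(X,Y)&=\up(c,X,c')\wedge\up(c,Y,c'')\wedge\no\yes(c')\wedge\yes(c''),\\
\Near(A,B,E)&=\Less(A,B\vee E)\wedge\Less(B,A\vee E).
\end{align*}
Suppose that $\Less(X,Y)$ holds and $|X|\geq|Y|$. Then the reports for $c'$ dominate a permutation of those for $c''$, which contradicts monotonicity. This gives property~1.

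Given $T$, let $\beta=T+1$, $\varepsilon=1$ and $d=(T+2)^2$. Choose $k$ with a pivot $\mu$ that has at least $d$ entries $u$ and $d$ entries $v$. Then $k\geq T(\beta+\varepsilon)$. All uses of $\Less(X,Y)$ needed for property~2 have $|X|<|Y|$ and $|X\cup Y|\leq d$. For such sets, take $(\mu,u)$ and lower $|X|$ entries from $v$ to $u$. Distribute the result among the sources as their reports for $c$, giving $u$ to all members of $X\cup Y$, and let $c',c''$ be as $\up$ prescribes. The reports for $c'$ are a permutation of $(\mu,u)$, and those for $c''$ dominate a permutation of $(\mu,v)$. So the gadget holds.

\emph{Case 2: some $(d,d)$ is not frequent.} Going there from $(1,1)$ in unit steps, we find a frequent pair $(d,e)$, with $d,e\geq1$, such that $(d+1,e)$ or $(d,e+1)$ is not frequent. Assume the former. Choose $k_0$ such that no pivot for any $k\geq k_0$ has at least $d+1$ entries $u$ and at least $e$ entries $v$.

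With the help of $\Some$, write a gadget $\One(X_1)$ with auxiliary variables $K_1,\dots,K_{k_0}$, $X_2,\dots,X_d$, $Y_1,\dots,Y_e$, $D$, $c$, $c'$ which says:
\begin{itemize}
\item the sets $K_j$ are non-empty and pairwise disjoint;
\item the sets $X_1,\dots,X_d,Y_1,\dots,Y_e,D$ are non-empty and pairwise disjoint;
\item $c$ has the value $u$ on every $X_j$ and the value $v$ on every $Y_j$;
\item $\up(c,D,c')\wedge\no\yes(c)\wedge\yes(c')$.
\end{itemize}
Suppose that it holds. Then $k\geq k_0$. Raise the reports of the members of $D$ one at a time. Some step flips the $\sigma$-bit, and it yields a pivot with at least $\sum_j|X_j|$ entries $u$ and at least $e$ entries $v$. Hence $\sum_j|X_j|\leq d$, and so $|X_1|=1$.

Since $(d,e)$ is frequent, there are infinitely many $k$ for which $\One$ is available for every singleton. Namely, take all the sets to be singletons and distribute a suitable pivot outside $D$. If it is $(d,e+1)$ that is not frequent, choose $k_0$ accordingly and make $Y_1$ the argument in place of $X_1$; the reasoning is the same.

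Now let $\Near(A,B,E)=\One(A)\wedge\One(B)$ and $\Less(G,B)=\no G\wedge\One(B)$. Both properties hold, with $\beta=1$ and $\varepsilon=0$.\qed
\end{proof}

As in \cite{hk15}, a counter will be a set of individuals. Here its unit is a whole set $B$ of sources, and each operation may be inaccurate. Every inaccuracy is paid for by adding fresh sources to a set $G$, which must end up smaller than $B$.

\begin{thm}[Undecidability]\label{thm:undec}
If $F$ is a pooling rule and infinitely many $F_k$ are not qualitative, then $\models_F$ is $\Pi^0_1$-hard.
\end{thm}

\begin{proof}
It is $\Sigma^0_1$-complete to decide whether a two-counter machine, started with empty counters, reaches its halting label \cite{minsky}. Present the machine by transitions $\delta=(l,\mathit{op},j,l')$ from label $l$ to label $l'$. The operation increments counter $j$, decrements it (possible only if it is positive), or checks that it is zero. We assume that the initial label $l_0$ differs from the halting label $l_h$.

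Use public variables $\hat l$ and $\hat\delta$, and plain variables $C_1,C_2,A,B,E,G$. The premises are:
\begin{enumerate}
\item exactly one $\hat l$ holds, and $\hat l\to\bigvee\{\hat\delta\mid\delta\text{ leaves }l\}$ for $l\neq l_h$;
\item for $\delta=(l,\mathit{op},j,l')$, the variable $\hat\delta$ implies
\begin{gather*}
\Box\widehat{l'}\wedge\Near(A,B,E)\wedge\no(E\wedge G)\\
{}\wedge\nxt(B,B)\wedge\nxt(G,G\vee E)\wedge\nxt(C_{3-j},C_{3-j})
\end{gather*}
and also
\[
\begin{array}{ll}
\no(A\wedge C_j)\wedge\nxt(C_j,C_j\vee A)&\text{ for an increment,}\\
(A\to C_j)\wedge\nxt(C_j,C_j\wedge\no A)&\text{ for a decrement,}\\
\no C_j\wedge\nxt(C_j,C_j)&\text{ for a zero check;}
\end{array}
\]
\item $\hat l_h\to\Less(G,B)$;
\item $@_o\big(\hat l_0\wedge\no C_1\wedge\no C_2\wedge\no G\wedge\dia{\hat a^*}\hat l_h\big)$.
\end{enumerate}

Suppose that a profile satisfies them. Take a shortest $\hat a$-path $w_0,\dots,w_T$ from $N(o)$ to a state with label $l_h$. By 1 and~2 it carries a sequence of transitions from $l_0$ to $l_h$. Let $c_j(i)\in\mathbb Z$ be the number of increments minus the number of decrements of counter $j$ among the first $i$ transitions. The size $\beta$ of $B$ is constant along the path. At each step $|G|$ grows by exactly $|E|$, and $|A|$ differs from $\beta$ by at most $|E|$. Writing $C_j(i)$ and $G(i)$ for the sets at $w_i$, induction and premise~3 give
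\[
\big||C_j(i)|-\beta\,c_j(i)\big|\ \leq\ |G(i)|\ \leq\ |G(T)|\ <\ \beta.
\]
Hence $c_j(i)\geq0$ for all $i$, and $c_j(i)=0$ whenever $C_j(i)=\emptyset$. So all decrements and zero checks are legal, and the machine halts.

Conversely, suppose that it halts after $T$ steps. Take $\beta,\varepsilon,k$ from Lemma~\ref{lem:measure}. Among the $k$ sources choose $T$ blocks of size $\beta$ and $T$ sets of size $\varepsilon$, all pairwise disjoint. Use a path of $T+1$ states, labelled publicly by the computation. Let $B$ be the first block, and represent a counter value $c$ by the union of the first $c$ blocks. At each step, let $A$ be the block that is added or removed, or $B$ for a zero check. Let $E$ be the next unused set of size $\varepsilon$, and $G$ the union of those used before. All required gadgets are available, so the premises can be satisfied.

Thus the machine fails to halt iff $\bot$ is a consequence of the premises. The reduction uses only finitely much information about $F$.\qed
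\end{proof}

This completes the proof of Theorem~\ref{thm:main}. We record a consequence for classical logic. The logic $\pdl\times\Sf$ is our product language with any number of atomic programs, each interpreted by a relation on $X$. In $\mathsf{K4}\times\Sf$ and $\mathsf{S4}\times\Sf$ there is instead one box, for a relation that is transitive, respectively reflexive and transitive.

\begin{cor}
Satisfiability in finite product frames is \twoexp-complete for $\pdl\times\Sf$, with or without nominals and $@$. For $\mathsf{K4}\times\Sf$ and $\mathsf{S4}\times\Sf$ it is in \twoexp.
\end{cor}

\begin{proof}
Take Belnap's rule, under which $\hat p$ holds iff $p$ holds for some source. Given $\varphi$, replace each action $a$ by $\hat a$. Working from the inside out, replace each $\exists\psi$ by $\hat p_\psi$, with $p_\psi$ fresh, and add the premise $p_\psi\leftrightarrow\psi$. Call the results $\varphi'$ and $\Gamma$.

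A product model of $\varphi$ gives a countermodel to $(\Gamma,\no\varphi')$ whose sources are classical and share their relations. A finite countermodel gives a finite product model of $\varphi$, on the positive relations of the pool. So Theorem~\ref{thm:main} yields the upper bound. For $\mathsf{K4}$ and $\mathsf{S4}$, read the box as $[a;a^*]$ and $[a^*]$.

For hardness, use premises 1--6 of Theorem~\ref{thm:hard}. Read $\hat a$ as $a$, each public variable $\hat x$ as $\exists x$, and $\Some(X)$ as $\exists X$. Put 1--5 under $[a^*]$ and conjoin $\iota$.\qed
\end{proof}

\section{Conclusion}

The four values of $\fdl$ summarise what several sources say about a transition system. We have made the sources explicit and asked which summaries allow effective reasoning about the sources and the summary together. Among anonymous, unanimous and truth-monotone rules, they are exactly those that eventually record only which reports were made. This gives a computational reason for Belnap's decision not to count testimonies: already the demand for a second witness leads to undecidability.

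In the decidable cases the problem is \twoexp-complete, although a countermodel may need triply exponentially many distinct sources. The decision procedure never counts them. It only checks that finitely many can be enough.

Two questions remain. Our undecidability proof uses premises that mix plain and hatted symbols, and we do not know whether the dichotomy is the same when each formula speaks only of a source or only of the pool. It would also be interesting to have a Hilbert calculus for Belnap's rule that captures finiteness principles like the one in Example~\ref{ex:finite}.

\end{document}
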